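# Scheduling many polygons with few vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that many polygons, each with a bounded number of vertices, have to be rotated on a fixed number of circles, and that travel times tie together the positions of a polygon on the different circles. How much is lost because the polygons differ in shape and travel times?

Charge each polygon the reciprocal of the number of its own copies that can be scheduled with safety interval δ. If the charges add up to at most 1−ε and δ is small enough compared with the circle length, then all polygons can be scheduled together with safety interval (1−ε)δ. Consequently, for many congruent regular polygons that visit all circles, the travel times have asymptotically no influence on the unweighted optimum. For bounded numbers of vertices and circles, the method also gives a randomized polynomial time approximation scheme for the unweighted sum of the pth powers of the distances, for every finite p<0 or p>1. The constants involved are extremely large.

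*Keywords:* Cyclic scheduling; Packing of translates; Approximation scheme

## 1. Introduction

Polygon scheduling is a model for periodic timetables. The period is a circle of length $A$, the trains of a route are the vertices of an inscribed polygon, and the planner may rotate each of the $r$ polygons. A timetable is judged by the distances $u$ between neighboring vertices, through the criterion

$$f_p=\sum u^p. \tag{1.1}$$

For $p=2$ this measures the average waiting time. The limiting cases $p=\infty$ and $p=-\infty$ ask for a small maximum waiting time and a large safety interval.

Regular polygons were studied by Guldan [9] and Burkard [4], and two irregular polygons by Brucker and Meyer [3]. Brucker et al. [2] proved that the problem with $r$ irregular polygons is NP-hard. Hurink [11] treated the *path constrained problem*, in which each of $s$ stations has its own circle and travel times link the circles. He solved it exactly by enumerating local regions, whose number grows at least like $(r-1)!$ even for one circle. He also pointed out that the optimal timetables of the single stations need not be compatible. This raises the question of how much the incompatibility costs.

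The known guarantees leave room for a large cost. Let each of $r$ routes have one train that passes all $s$ stations. One station alone would allow the safety interval $A/r$. For the whole network, a theorem of Alon [1] guarantees $A/(rs)$, and the recent rank bound in [12, Lemma 3] gives the same value.

The case $s=2$ is the periodic message assignment problem of Guiraud and Strozecki [8]. They solve it in polynomial time for $r\geq220$ if the required interval is below $0.4A/r$, and they report an unsolvable instance at $0.8A/r$. If the period and the travel times are multiples of the required interval, a theorem of Hall [10] settles this case.

For irregular shapes on a discrete circle of prime length $n$, Karasev and Petrov [14] showed that sets $X_i$ have disjoint translates if $\sum\lceil |X_i|^2/2\rceil<n$.

In this paper the number of circles and the number of vertices of a route are bounded, while the number of routes is large. We obtain three results.

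First, capacity is asymptotically additive. Let $R_\delta(P)$ be the number of copies of the route $P$ that can be scheduled with safety interval $\delta$. If $A/\delta$ is large enough and

$$\sum_{i=1}^r \frac1{R_\delta(P_i)}\leq 1-\varepsilon, \tag{1.2}$$

then $P_1,\dots,P_r$ can be scheduled together with safety interval $(1-\varepsilon)\delta$. A discrete version holds in every large finite abelian group.

Second, in the example above the guarantee $A/(rs)$ improves to the asymptotically best possible $(1-o(1))A/r$, for fixed $s$ and $r\to\infty$. The other unweighted criteria behave in the same way.

Third, for every finite $p<0$ or $p>1$, the criterion (1.1) can be minimized within a factor $1+\varepsilon$ by a randomized polynomial time algorithm. Exact minimization is strongly NP-hard already for polygons with two vertices on one circle. We know of no earlier approximation scheme for this problem.

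Unlike the bounds in [1, 14], the first two results say nothing about small instances. The constants in all three are of tower type.

Section 2 fixes the notation. In Section 3 we cut the routes into pieces of boundedly many shapes and show how arrangements of the pieces can be turned into schedules. Section 4 applies this to the safety interval and Section 5 to approximation. Section 6 lists what remains open.

## 2. Formulation of the problem

Write $[s]=\{1,\dots,s\}$. Once a polygon is put on the first circle of its path, the travel times determine its position on all other circles of the path. We therefore define a *route* as a finite nonempty subset of $[s]\times\mathbb R/A\mathbb Z$ and call its elements *vertices*. This covers the path constrained problem of [11], including the variant with route dependent travel times. Throughout, each route has at most $m$ vertices on all circles together, and each circle is visited by some route.

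A *schedule* $t\in(\mathbb R/A\mathbb Z)^r$ rotates the route $P_i$ by $t_i$. The sum $f_p(t)$ in (1.1) runs over the distances between neighboring vertices on all circles. All weights of [11] are taken to be 1.

A schedule is *$\delta$-safe* if vertices of different routes on a common circle are at least $\delta$ apart. Distances within a route do not depend on the schedule, so maximizing $\delta$ solves the problem for $p=-\infty$. The *capacity* $R_\delta(P)$ is the largest number of copies of $P$ that have a $\delta$-safe schedule.

Most of the work is done in a discrete model. Let $G$ be an abelian group of order $n$. A *pattern* is a nonempty set $X\subseteq[s]\times G$ with $|X|\leq m$. The second coordinate of a point is its *position*, and $X+t$ arises by adding $t$ to all positions. Let $R(X)$ be the largest number of pairwise disjoint translates of $X$. Clearly $R(X)\leq n$. A *window* is a set $U\subseteq G$ with $0\in U$ and $U=-U$.

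Algorithmic statements refer to $G=\mathbb Z_n$. We count arithmetic operations, evaluations of elementary functions and random draws. A randomized algorithm is *efficient* if its expected running time is at most a constant times a polynomial in the size of the instance, which is $n$ for patterns and $r$ for routes. The constant may depend on fixed parameters such as $m,s,p,\varepsilon$, but the degree may not.

## 3. The structure of large scheduling problems

Placing patterns disjointly is a matching problem in a hypergraph. The usual theorems on almost perfect matchings fail here if some difference of positions occurs in a positive fraction of the patterns. However, only a few differences can be so frequent, and $G$ can be cut into small cells that are almost invariant under them. We will treat the frequent differences inside the cells and the rare ones by a matching.

### 3.1. The decomposition of the patterns

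**Lemma 3.1.** *Let $0<\beta<1$ and $F:\mathbb N\to\mathbb N$ be given. There is a constant $K_0=K_0(m,s,\beta,F)$ with the following property. For any $r\leq n$ patterns $X_i$ one can efficiently find a number $K\leq K_0$ and a window $N$ with $|N|\leq K$, discard at most $2\beta n$ patterns, and divide the others into at most $K$ classes, such that:*

(i) *Each class $c$ has $r_c\geq\beta n/K$ members.*

(ii) *For each class $c$ there are patterns $S_{c1},\dots,S_{cJ}\subseteq[s]\times N$, with $J=J_c\leq m$, such that every member $X_i$ is the disjoint union of the sets $S_{cj}+o_{ij}$ for suitable $o_{ij}\in G$.*

(iii) *For each $a\in G$ there are at most $n/F(K)$ triples $(i,j,j')$ with $j\neq j'$ and $o_{ij}-o_{ij'}=a$.*

**Proof.** Let $\nu(a)$ count, over all patterns, the ordered pairs of distinct points of a pattern whose positions differ by $a$. List $G$ as $a_1,a_2,\dots$ in order of nonincreasing $\nu$. Since $\sum\nu(a)\leq m^2n$, we have $\nu(a_l)\leq m^2n/l$. Put

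$$\kappa(L)=\bigl(ms(2L+1)^m+1\bigr)^m,\qquad L_0=1,\qquad L_{q+1}=L_q+m^2F(\kappa(L_q)).$$

For some $q<\lceil m^2/\beta\rceil$, the elements $a_l$ with $L_q<l\leq L_{q+1}$ have total $\nu$-value at most $\beta n$. Discard all patterns in which one of these differences occurs. Let $K=\kappa(L_q)$. Call the elements $\pm a_l$ with $l\leq L_q$ *frequent*, and let $N$ consist of the sums of at most $m$ frequent elements. Then $|N|\leq(2L_q+1)^m$.

In each remaining pattern $X_i$, join two points if their positions have a frequent difference. Number the connected components, and let $o_{ij}$ be the position of a point of the $j$th component. Translated by $-o_{ij}$, this component lies in $[s]\times N$.

Put two patterns into one class if their lists of translated components agree. Such a list is described by at most $m$ elements of $[m]\times[s]\times N$, so there are at most $K$ classes. Discarding the classes with fewer than $\beta n/K$ members removes at most $\beta n$ further patterns. This gives (i) and (ii).

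For $j\neq j'$ the difference $o_{ij}-o_{ij'}$ is some $a_l$ with $l>L_{q+1}$. Hence $\nu(a_l)\leq m^2n/L_{q+1}\leq n/F(K)$, which is (iii). □

### 3.2. The decomposition of the group

The next lemma is a finite form of the Rokhlin lemma (see [17]). Candela et al. [6] used the Rokhlin lemma on the circle for a single set of forbidden differences. Our proof uses the random partition of Calinescu et al. [5].

**Lemma 3.2.** *For all $w$ and $0<\beta<1$ there is a constant $B(w,\beta)$ with the following property. For every window $V$ with $|V|\leq w$, one can efficiently partition $G$ into cells of size at most $B(w,\beta)$ such that, for all but $\beta n$ elements $y$, the set $y+V$ lies in one cell.*

**Proof.** The $k$-fold sumset satisfies $|kV|\leq(k+1)^w$. Hence there is a $k\geq1$, bounded in terms of $w$ and $\beta$, with

$$|(k-1)V|\geq(1-\beta/2)\,|(k+1)V|.$$

Order $G$ at random and assign each $x$ to the first $z$ with $x\in z+kV$. The elements assigned to the same $z$ form a cell.

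Fix $y$, and let $z$ be the first element of $y+(k+1)V$. With probability at least $1-\beta/2$ it lies in $y+(k-1)V$, and then all of $y+V$ is assigned to $z$. By Markov's inequality the partition is as required with probability at least $1/2$. We repeat until this happens. □

### 3.3. The reassembly of the patterns

For a hypergraph with nonnegative edge weights $w$, let $|w|$ be the total weight. The *degree* $d(v)$ is the weight of the edges containing the node $v$. The *codegree* of two distinct nodes is the weight of the edges containing both.

We need Kahn's fractional version [13] of the Frankl–Rödl–Pippenger theorem. Since we also need an algorithm, we include the standard nibble argument.

**Lemma 3.3.** *For all $k$ and $\beta>0$ there is an $\alpha>0$ with the following property. If a weighted hypergraph on $V$ has edge sizes between 2 and $k$ and codegrees at most $\alpha$, then one can efficiently find a matching of expected size at least*

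$$|w|-\sum_{v\in V}(d(v)-1)_+-\beta|V|.$$

**Proof.** By lowering weights we can make all degrees at most 1, at a loss of at most $\sum(d(v)-1)_+$. Call this *trimming*, and assume that it has been done. Then $|w|\leq|V|$.

Fix $0<\theta<1$. In one round, give each edge $e$ a Poisson number of marks with mean $\theta w(e)$, and each node $v$ a Poisson number with mean $\theta(1-d(v))$, all independently. Every marked edge that meets no other marked edge enters the matching. The expected number of such edges is at least $\theta\exp(-\theta k)|w|$.

A node *survives* if neither it nor an edge containing it is marked. Put $w'(e)=\exp(\theta(|e|-1))w(e)$ if all nodes of $e$ survive, and $w'(e)=0$ otherwise. The new codegrees are $O_k(\alpha)$. A set of $j\leq2k$ nodes survives with probability between $\exp(-\theta j)$ and $(1+O_k(\alpha))\exp(-\theta j)$. Thus $\mathbb E|w'|\geq\exp(-\theta)|w|$.

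The pairs of edges $e,e'$ through $v$ that share a second node satisfy $\sum w(e)w(e')\leq k\alpha$. Therefore, given that $v$ survives, its new degree $d'(v)$ has mean $d(v)+O_k(\alpha)$ and second moment at most $d(v)^2+O_k(\alpha)$. It follows that $\mathbb E(d'(v)-1)_+=O_k(\sqrt\alpha)$. So trimming $w'$ costs $O_k(\sqrt\alpha)|V|$ on average.

After $\ell$ rounds the expected size of the matching is at least

$$\theta\exp(-\theta k)\sum_{j=0}^{\ell-1}\exp(-\theta j)\,|w|-O_{k,\ell}(\sqrt\alpha)|V|.$$

The coefficient of $|w|$ is at least $\exp(-\theta k)(1-\exp(-\theta\ell))$. Choose $\theta$ small, then $\ell$ large, then $\alpha$ small. □

Suppose now that we have classes as in Lemma 3.1, a partition of $G$ into cells, a window $U$ and an integer $M\geq1$. Put $W=U+N$. Call $y\in G$ *inner* if $y+W$ lies in one cell, and *deep* if $y+W+W$ lies in one cell.

A *piece* is a triple $(c,j,y)$. It has *type* $(c,j)$ and *position* $y$, and it occupies the set $S_{cj}+y$. A *layout* is a multiset of pieces. A random layout $\Lambda$ is *admissible* if every piece $(c,j,y)$ occurs at most $M$ times, and on average exactly

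$$\lambda_c=r_c/n$$

times. A layout ignores the offsets $o_{ij}$ that tie the pieces of a pattern together.

Take an independent copy $\Lambda_D$ of $\Lambda$ for each cell $D$. Keep those pieces of $\Lambda_D$ whose position is an inner element of $D$. The pieces kept, counted with multiplicity, are the *slots*. To *place* a pattern $X_i$ of class $c$ means to choose $t\in G$ and to assign to $X_i$ one slot $(c,j,t+o_{ij})$ for each $j$. No slot may be assigned twice.

**Theorem 3.1.** *Fix $m,s,M,\omega$ and $0<\beta<1$. There are constants $K_0,B_0,n_0$ such that the following holds for $n\geq n_0$, any $r\leq n$ patterns and any window $U$ with $|U|\leq\omega$. One can efficiently find classes satisfying* (i) *and* (ii) *of Lemma 3.1, with $K\leq K_0$ and at most $2\beta n$ discarded patterns, and cells of size at most $B_0$, such that:*

(a) *All but $\beta n$ elements of $G$ are deep.*

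(b) *Given the slots of any admissible random layout, one can efficiently place patterns so that on average at most $8m\beta n$ of the $r$ patterns remain unplaced and at most $8m^2\beta n$ slots remain unused.*

**Proof.** Take $\alpha$ from Lemma 3.3 with $k=m+1$. As functions of $K$, define $B=B((\omega K)^2,\beta)$ and $Q=(MK/\beta)^m$. Choose $F=F(K)$ so large that

$$\frac BF\leq\beta,\qquad \frac QF\leq\alpha,\qquad \frac{Q^2mBK}{\beta F}\leq\beta^2. \tag{3.1}$$

Lemma 3.1 with this function $F$ gives $K_0$. Choose $n_0$ such that for $n\geq n_0$ and all $K\leq K_0$,

$$\frac Qn\leq\alpha,\qquad \frac{Q^2m^2B}{n}\leq\beta^2. \tag{3.2}$$

Apply Lemma 3.1 to the patterns and Lemma 3.2 to $W+W$. This gives (a).

Let $r'$ patterns be left after discarding. For each of them, let $T_i$ be the set of all $t$ such that the elements $t+o_{ij}$ are inner and lie in different cells. At most $m\beta n$ values of $t$ violate the first condition. There are at most $nB$ ordered pairs of elements in a common cell, so by (iii) at most $n^2B/F$ pairs $(i,t)$ violate the second. Hence

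$$\frac1n\sum_i|T_i|\geq r'-(m+1)\beta n. \tag{3.3}$$

Form a hypergraph whose nodes are these $r'$ patterns and the slots. Every way of placing a pattern $X_i$ of class $c$ with $t\in T_i$ gives an edge, consisting of $X_i$ and its $J_c$ slots. Give this edge the weight $1/(n\lambda_c^{J_c})$.

Let $Z(c,j,y)$ be the number of slots $(c,j,y)$, divided by $\lambda_c$. For inner $y$ this variable has mean 1 and depends only on the layout $\Lambda_D$ of the cell of $y$. By (i), a product of at most $m$ such variables is at most $Q$.

*Codegrees.* A pattern and a slot determine $t$, so their codegree is at most $Q/n$. Two slots in a common edge have the form $(c,j,y)$ and $(c,j',y')$ with $j\neq j'$, and the pattern of that edge satisfies $o_{ij}-o_{ij'}=y-y'$. By (iii) their codegree is at most $Q/F$. No edge contains two patterns. Thus all codegrees are at most $\alpha$.

*Degrees of patterns.* The degree of $X_i$ is

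$$\frac1n\sum_{t\in T_i}\prod_j Z(c,j,t+o_{ij}).$$

The factors of a term are independent, so the mean is $|T_i|/n\leq1$. Each term shares a cell with at most $m^2B$ terms. By (3.2) the variance is at most $\beta^2$.

*Degrees of slots.* Condition on $\Lambda_D$ and consider a slot $(c,j,y)$ with $y\in D$. Its degree is

$$\frac1{r_c}\sum_i\prod_{j'\neq j}Z(c,j',y+o_{ij'}-o_{ij}),$$

where $i$ runs over the members of $c$ with $y-o_{ij}\in T_i$. The factors of a term belong to distinct cells other than $D$, so the conditional mean is at most 1. These cells contain at most $mB$ elements. By (iii), each term therefore shares one of them with at most $mBn/F$ terms. The conditional variance is at most $Q^2mBn/(Fr_c)$, which is at most $\beta^2$ by (i) and (3.1).

The expected number of slots is at most $\sum_cJ_cr_c\leq mn$, so the expected number of nodes is at most $(m+1)n$. The variance bounds give

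$$\mathbb E\sum_v(d(v)-1)_+\leq(m+1)\beta n.$$

The total weight is the sum of the degrees of the patterns, and its mean is the left side of (3.3). Lemma 3.3 thus places on average at least $r'-3(m+1)\beta n$ patterns. Including the discarded ones, at most $(3m+5)\beta n\leq8m\beta n$ patterns remain on average.

Finally, each placed pattern of class $c$ uses $J_c$ slots. On average at least $\sum_cJ_cr_c-3m(m+1)\beta n$ slots are therefore used, which proves (b). □

## 4. The safety interval

### 4.1. Irregular polygons

We apply Theorem 3.1 to a layout that reserves each cell for one class or leaves it empty. The empty cells take up the unplaced patterns. Finishing greedily in a random reserve is a known device for rainbow matchings (see [16]).

**Theorem 4.1.** *For all $m,s$ and $0<\varepsilon<1$ there is an $n_0$ such that, in every abelian group of order $n\geq n_0$, any patterns $X_1,\dots,X_r$ with at most $m$ points each and*

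$$\sum_i1/R(X_i)\leq1-\varepsilon$$

*have pairwise disjoint translates.*

**Proof.** The hypothesis implies $r\leq n$. Apply Theorem 3.1 with $U=\{0\}$, $M=1$ and $\beta=\varepsilon^m/(65m^3)$. In each class $c$ choose a member with the largest value of $R$, and call this value $R_c$. Then $\sum_c r_c/R_c\leq1-\varepsilon$.

With probability $r_c/R_c$, let $\Lambda$ consist of the pieces of $R_c$ disjoint translates of this member, all shifted by one uniformly random element of $G$. With the remaining probability, which is at least $\varepsilon$, let $\Lambda$ be empty. This layout is admissible.

The slots of one cell $D$ occupy disjoint subsets of $[s]\times D$. Hence the placed patterns are pairwise disjoint. With probability at least $3/4$, at most $32m\beta n$ patterns are unplaced.

Call $D$ *empty* if $\Lambda_D$ is empty. Let $E_i$ be the number of $t$ for which all positions of $X_i+t$ lie in empty cells. Its mean is at least $\varepsilon^mn$, and changing $\Lambda_D$ changes $E_i$ by at most $m|D|$.

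By McDiarmid's inequality [15], a function of independent variables that changes by at most $b_D$ with the $D$th variable falls $x$ below its mean with probability at most $\exp(-2x^2/\sum b_D^2)$. Thus

$$\Pr(E_i\leq\varepsilon^mn/2)\leq\exp\bigl(-\varepsilon^{2m}n/(2m^2B_0)\bigr).$$

For large $n$, all $E_i$ exceed $\varepsilon^mn/2$ with probability at least $3/4$.

If both events occur, insert the unplaced patterns into the empty cells one after another. Each inserted pattern excludes at most $m^2$ translates of a later one. Since $32m^3\beta n<\varepsilon^mn/2$, a translate is always available. □

The proof also works if $R(X_i)$ is replaced by the size of a given family of disjoint translates of $X_i$. It is then an efficient algorithm with success probability at least $1/2$.

For comparison with [14], let $s=1$, let $n$ be prime, and keep $m$ fixed. By Dirichlet's theorem some nonzero multiple of $X$ lies in an interval of length $o(n)$. Choosing its translates greedily from left to right gives

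$$R(X)\geq(1-o(1))\,n\Big/\Bigl(\tbinom{|X|}{2}+1\Bigr).$$

So the weight $\lceil|X|^2/2\rceil$ of [14] can asymptotically be replaced by $\binom{|X|}2+1$. For arithmetic progressions with arbitrary differences we have $R(X)=\lfloor n/|X|\rfloor$, and it can be replaced by $|X|$.

We now return to the circle.

**Theorem 4.2.** *For all $m,s$ and $0<\varepsilon<1$ there is a constant $C$ with the following property. If $A/\delta\geq C$, then any routes on $s$ circles that have at most $m$ vertices each and satisfy* (1.2) *have a $(1-\varepsilon)\delta$-safe schedule.*

**Proof.** Let $b=\lceil4/\varepsilon\rceil$ and $n=\lceil(b+2)A/\delta\rceil$. Rescale so that $A=n$. Then $b+2\leq\delta\leq b+3$. Replace each vertex $(k,x)$ of $P_i$ by the block $\{k\}\times(\lfloor x\rfloor+\{0,\dots,b-1\})$. The union of these blocks is a pattern $X_i$ over $\mathbb Z_n$ with at most $mb$ points.

Rounding down all vertices and rotations changes the distance between two vertices by less than 2. A $\delta$-safe schedule therefore gives disjoint translates, and $R(X_i)\geq R_\delta(P_i)$. By Theorem 4.1 the $X_i$ have disjoint translates. Under the same rotations, vertices of different routes are more than $b-1\geq(1-\varepsilon)(b+3)$ apart. □

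The bound on the number of vertices cannot be dropped. On a circle of length $q^2$, the polygons $\{0,1,\dots,q-1\}$ and $\{0,q,\dots,(q-1)q\}$ both have $R_1=q$. Yet every schedule of these two polygons has two vertices from different polygons at distance at most $1/2$.

### 4.2. Regular polygons

For regular polygons the capacities are known, and we can compare the network with $s$ independent stations.

**Theorem 4.3.** *For all $s$ and $0<\varepsilon<1$ there is an $r_0$ with the following property. Let $r\geq r_0$ regular $q$-gons each visit every one of the $s$ circles once, with arbitrary $q$ and arbitrary travel times. Then there is a schedule with all distances at least $(1-\varepsilon)A/(qr)$, and there is a schedule with all distances at most $(1+\varepsilon)A/(qr)$. Both can be found efficiently.*

**Proof.** Every schedule is invariant under rotation by $A/q$, so we may assume $q=1$. Then every route has $s$ vertices, and $R_\delta=\lfloor A/\delta\rfloor$ is attained by equal spacing. Apply Theorem 4.2 with $\varepsilon/3$ and $\delta=A/\lceil r/(1-\varepsilon/3)\rceil$. This gives the first schedule. Here $n=O(r)$, so the construction is efficient.

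For the second schedule, set $\lfloor\varepsilon r/4\rfloor$ routes aside. Let $r'$ routes remain, and rescale so that $A=r'$. Schedule them with all distances at least $1-\eta$, where $\eta=\varepsilon^2/(15s)$. On each circle the nonnegative numbers $u-(1-\eta)$ add up to $\eta r'$.

A distance $u>1+\varepsilon/2$ contributes at least $\varepsilon u/3$ to this sum. Such distances thus have total length at most $3s\eta r'/\varepsilon\leq\varepsilon r/5$ on all circles together. They can be cut into parts of length at most 1 by at most $\varepsilon r/5$ points. Each route set aside can supply one prescribed point. Afterwards all distances are at most $(1+\varepsilon/2)A/r'\leq(1+\varepsilon)A/r$. □

Equal distances are optimal on a single circle. The first schedule is therefore asymptotically optimal at every station for $-\infty\leq p<0$, and the second for $1\leq p\leq\infty$. For $s=2$, rounding the rotations down shows that the problem of [8] is solvable at every load below $1-\varepsilon$ once $r\geq r_0$. Here the load is $r\delta/A$, where $\delta$ is the integer message length.

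With route dependent travel times and $\varepsilon\leq1/2$, the number $r_0$ must be at least exponential in $s$.

**Proposition 4.1.** *If $s(r-1)>4r\ln(2r)$, there are $r$ routes with one vertex on each circle that have no $A/(2r)$-safe schedule.*

**Proof.** Let $A=n=2r$, and choose all vertices independently and uniformly from $\mathbb Z_n$. A fixed integral schedule avoids coinciding vertices with probability at most $\exp(-sr(r-1)/(2n))<n^{-r}$. So for some choice of the routes no integral schedule avoids them. Rounding down a 1-safe schedule would give one that does. □

## 5. Approximate optimization

A bound on the number of vertices does not make the exact problem easy.

**Proposition 5.1.** *For every finite $p<0$ or $p>1$, finding a schedule that minimizes $f_p$ is strongly NP-hard, even for $s=1$ and $m=2$.*

**Proof.** We reduce from 3-Partition [7]. Given are integers $a_1,\dots,a_{3q}$ with $b/4<a_i<b/2$ and sum $qb$. Put $\eta=1/(qb+1)$ and $A=5q+\eta qb$. Take $3q$ short polygons $\{0,\eta a_i\}$ and $q$ long polygons $\{0,4+\eta b\}$.

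In any schedule, the distance following the first vertex of the $i$th short polygon is at most $\eta a_i<1$. By strict convexity, $\sum u^p$ has a unique minimum under these constraints and $\sum u=A$. At this minimum these distances equal $\eta a_i$ and the other $5q$ distances equal 1.

Suppose that a schedule has these distances. Since $\eta qb<1$, the arc of length $4+\eta b$ of a long polygon consists of four unit distances and short distances of total length $\eta b$. There are exactly three short distances, and their endpoints are all six inner vertices of the arc. Hence the $q$ arcs are disjoint and define a 3-partition. Conversely, a 3-partition gives such a schedule by placing the arcs at unit distances from each other. □

### 5.1. Local criteria

Let $U$ be a window, and let $\varphi$ map the subsets of $[s]\times U$ to $[0,1]$. For $Y\subseteq[s]\times G$ put

$$g(Y)=\sum_{y\in G}\varphi\bigl((Y-y)\cap([s]\times U)\bigr). \tag{5.1}$$

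We call $g$ a *local criterion*. It is evaluated on a layout, or on translated patterns, by taking for $Y$ the set of occupied points. Adding or removing one point changes $g$ by at most $|U|$.

**Theorem 5.1.** *Fix $m,s,\omega$ and $\varepsilon>0$. For $r\leq n$ patterns and a local criterion with $|U|\leq\omega$, one can efficiently find translates whose expected value exceeds the minimum $g^*$ by at most $\varepsilon n$.*

**Proof.** Let $\beta$ be small and $M=\lceil1/\beta\rceil$. Below, the constants in $O(\cdot)$ depend only on $m$ and $\omega$. We round $\varphi$ to multiples of $1/M$, which changes $g$ by at most $\beta n$. For bounded $n$ we try all translates. Otherwise we apply Theorem 3.1 and may assume $K_0\leq\beta n$.

Optimal translates of the patterns that were not discarded form a layout with exactly $r_c$ pieces of each type $(c,j)$. Wherever a piece occurs more than $M$ times, remove the surplus. Put the removed pieces of each type, $M$ at a time, at positions not yet used by that type. This is possible because $r_c\leq n$, and it adds at most $m(n/M+K)$ occupied points. The resulting layout $\Lambda^*$ has multiplicities at most $M$ and value at most $g^*+O(\beta n)$.

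A *filling* of a cell $D$ is a layout with positions in $D$ and multiplicities at most $M$. Each cell has at most $(M+1)^{mK_0B_0}$ fillings. The *cost* of a filling is the sum of its terms in (5.1) over the deep $y\in D$.

For a deep $y\in D$, every piece that meets $[s]\times(y+U)$ has its position in $y+W$, and this set consists of inner elements of $D$. So if one filling is chosen for each cell, the value of the union differs from the total cost by at most $\beta n$.

Choose a probability distribution on the fillings of each cell so as to minimize the expected total cost, subject to the expected total number of pieces of each type $(c,j)$ being $r_c$. This is a linear program whose number of variables is linear in $n$. The layout $\Lambda^*$ gives a feasible solution.

Draw fillings according to an optimal solution and shift their union by a uniformly random element of $G$. The result is an admissible layout $\Lambda$ with $\mathbb Eg(\Lambda)\leq g^*+O(\beta n)$.

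Now form the slots. At a deep $y\in D$, the term in (5.1) is the same for the slots as for $\Lambda_D$. Hence the expected value of the slots is at most $\mathbb Eg(\Lambda)+\beta n$. Place patterns by Theorem 3.1(b), delete the unused slots and translate the unplaced patterns arbitrarily. On average this changes $O(\beta n)$ points. A sufficiently small $\beta$ gives the assertion. □

Call a function $\psi$ on $[0,\infty)$ *tame* if it is Lipschitz, $\psi(0)=0$, and $\psi(u)/u$ is constant for all $u$ beyond some bound $H$. In the next two proofs, a circle without vertices counts as one distance of length $A$.

**Lemma 5.1.** *Fix $m,s$, $\varepsilon>0$ and a tame function $\psi$. Let $A\geq r$ be an integer. In expected time polynomial in $A$ one can find a schedule for which, with probability at least $0.9$, the sum $\sum\psi(u)$ exceeds its minimum by at most $\varepsilon A$.*

**Proof.** Let $L$ be a Lipschitz constant of $\psi$. Moving one vertex by $x$ changes the sum by at most $2Lx$, also if it passes other vertices. Rounding all vertices and rotations to multiples of $1/b$ therefore causes an error $O(mLA/b)$. Take a large constant $b$ and put $n=bA$.

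For the rounded problem, charge each grid interval $\psi(u)/(bu)$, where $u$ is the distance between neighboring vertices that contains it. The charges add up to $\sum\psi(u)$. Each charge is bounded and is determined by the occupied points within $H$ of the interval. After an affine rescaling this is a local criterion on $\mathbb Z_n$. Apply Theorem 5.1 and Markov's inequality. □

### 5.2. The sum of powers of the distances

The function $u^p$ is not tame. For $p>1$ we have to control long distances, and for $p<0$ short ones.

**Theorem 5.2.** *Fix $m,s$, $\varepsilon>0$ and a finite $p$ with $p<0$ or $p>1$. For routes with at most $m$ vertices each on $s$ circles, one can efficiently find a schedule that satisfies $f_p(t)\leq(1+\varepsilon)\min f_p$ with probability at least $1/2$.*

**Proof.** Write $f^*=\min f_p$. It suffices to reach $(1+O(\varepsilon))f^*$ with a constant depending only on $m,s,p$.

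*The case $p>1$.* Here adding a vertex never increases $f_p$. We first reduce to instances in which every circle is visited by a fixed fraction of the routes.

Let $r_k$ routes visit the $k$th circle, and put $z=\min r_k$. By convexity, $f^*\geq A^p(mz)^{1-p}$. Let $\Gamma$ be a large multiple of $s$. For some $0\leq j<s$, no $r_k$ lies in $(\Gamma^jz,\Gamma^{j+1}z]$. Call a circle *light* if $r_k\leq\Gamma^jz$, and *heavy* otherwise.

At most $s\Gamma^jz$ routes visit a light circle. Each heavy circle is visited by at least $(\Gamma-s)z$ other routes. We give it $(\Gamma/s-1)z$ of these for its exclusive use and rotate them so that they supply equally spaced vertices on it. However the remaining routes are scheduled, the heavy circles then contribute at most

$$sA^p\bigl((\Gamma/s-1)z\bigr)^{1-p}\leq\varepsilon f^*,$$

provided that $\Gamma$ is large enough. Delete the heavy circles and the routes that visit no light circle. In the new instance, with $r$ and $f^*$ redefined, every circle is visited by at least $\rho r$ routes, where $\rho=1/(s\Gamma^s)$. Rescale so that $A=r$. Then $f^*\geq m^{1-p}r$.

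Put each route into a reserve with probability $\eta$, independently, and imagine deleting the reserve from an optimal schedule. A given run of $j+1$ consecutive distances merges with probability at most $\eta^{j/m}$. Merging multiplies its contribution by at most $(j+1)^{p-1}$, and each distance lies in at most $j+1$ such runs. The new value is thus at least $f^*$ and has mean at most

$$f^*\sum_{j\geq0}(j+1)^p\eta^{j/m}.$$

For small $\eta$ it is at most $(1+\varepsilon)f^*$ with probability at least $0.9$.

If $r$ exceeds a suitable constant, then with probability at least $0.9$ every circle is visited by at least $\eta\rho r/2\geq s$ reserve routes. Give each circle $\lfloor\eta\rho r/(2s)\rfloor$ of them and space them equally on it. Rotate the other reserve routes arbitrarily. From now on no distance can exceed $H=4s/(\eta\rho)$.

Schedule the routes outside the reserve by Lemma 5.1, with the tame function

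$$\psi(u)=u\min(u,H)^{p-1}\leq u^p.$$

The reserve cuts each distance $u$ of this schedule into parts whose $p$th powers add up to at most $\psi(u)$. With probability at least $0.7$ the final value is therefore at most $(1+\varepsilon)f^*+\varepsilon r$.

If $r$ is below the constant, we use no reserve and take that constant for $H$. Then $\psi(u)=u^p$ for all possible distances.

*The case $p<0$.* Rescale so that $A=r$. There are at least $r$ distances, of total length $sr$, so $f^*\geq s^pr$ by convexity. Put $d=1/(4m^2)$ and choose $0<h\leq d$ with $2md^ph^{-p}\leq\varepsilon$. Let $\chi(u)=\max(u,h)^p$.

For a vertex $v$, let $u_v$ be the distance to the next vertex on its circle, with coinciding vertices ordered arbitrarily. Let $\sigma_v\geq u_v$ be the distance to the next vertex of its own route on that circle, or $A$ if there is no other. Call $v$ *tight* if $\sigma_v<h$. Put

$$I=\sum_{v\text{ tight}}\sigma_v^p,\qquad g(t)=\sum_{v\text{ not tight}}\chi(u_v).$$

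Then $I$ is a constant, and $f_p(t)\geq I+g(t)$, with equality if $t$ is $h$-safe.

Tight vertices have $\chi(u_v)=h^p$, so $g(t)$ differs from $\sum_v(\chi(u_v)-h^p)$ by a constant. Define $\psi(u)=\chi(u)-h^p$ for $u\leq H$, and $\psi(u)=\psi(H)u/H$ for $u>H$. This function is tame, and using it in place of $\chi-h^p$ changes the sum by at most $h^psr/H$. For large $H$, Lemma 5.1 gives with probability at least $0.9$ a schedule $t$ with

$$I+g(t)\leq f^*+\varepsilon r. \tag{5.2}$$

Remove every route that has a vertex $v$ which is not tight and satisfies $u_v<h$. At most $h^{-p}g(t)$ routes are removed.

The remaining schedule is $h$-safe. To see this, consider a maximal run of vertices with consecutive distances below $h$. It does not close up around the circle, because $mrh<A$. The last vertex that a route has in the run is not tight. So all routes of the run are removed, except possibly the route of its final vertex.

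Reinsert the removed routes one by one, at distance at least $d$ from all vertices already present. This is possible because the excluded rotations have measure at most $2dm^2r<A$. The resulting schedule $t'$ is $h$-safe.

Consider a vertex $v$ and its successor in $t'$. If both belong to the same route, or if neither was removed, then $u_v$ has not decreased. Otherwise the new value of $u_v$ is at least $d$, and this concerns at most $2m$ vertices per removed route. Hence

$$f_p(t')=I+g(t')\leq I+(1+2md^ph^{-p})\,g(t)\leq(1+\varepsilon)(I+g(t)).$$

Together with (5.2) this completes the proof. □

## 6. Conclusion

We have studied unweighted polygon scheduling with many routes, a fixed number of circles and a bounded number of vertices per route. In this range, only boundedly many differences between the vertices of a route matter up to a given error. The others can be ignored at first and restored by a matching. This gave the asymptotic additivity of capacity and an approximation scheme for finite $p$. It also showed that travel times are asymptotically irrelevant for congruent regular polygons that visit all circles.

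The method is not practical, since the proof of Lemma 3.1 iterates a rapidly growing function about $m^2/\beta$ times. For the number $r_0$ in Theorem 4.3, this leaves a wide gap to the exponential lower bound of Proposition 4.1.

We have also not obtained an approximation scheme for $p=\pm\infty$ with irregular polygons. For these criteria a single unplaced route can determine the value, and we do not know whether a slight relaxation of the criterion always makes room for it.
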